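# A RANDOMIZED ALGORITHM FOR CONVEX QUADRATIC MINIMIZATION WITH $n^{1/2-\gamma}$ LINEAR SOLVES PER BIT OF ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized algorithm is given for minimizing a strictly convex quadratic function of $n$ nonnegative variables. It uses the Hessian $C$ only through exact solutions of systems $(C+M)x=r$, where it chooses the vector $r$ and the positive definite matrix $M$. It halves a bound on the error with $O(n^{1/2-\gamma})$ such solves, $\gamma=10^{-5}$, whatever the condition number of $C$. The corresponding bound for interior-point methods is $O(\sqrt n)$. The matrices $M$ are in general not diagonal. Only the solves are counted, and no polynomial bound is claimed for the work between them.

AMS(MOS) Subject Classification: 90C20, 90C60

Key Words: Quadratic programming, linear system oracle, randomized algorithm, interior-point methods.

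## 1. Introduction

Algorithms for quadratic minimization with inequality constraints reduce the problem to linear systems. Best and Ritter [1] minimize on a sequence of faces and save work by carrying their search directions from one face to the next. They prove that the sequence is finite. We ask how many linear systems are needed.

The standard answer comes from interior-point methods. With $n$ inequalities they need $O(\sqrt n)$ systems for each bit of accuracy [12, 6, 10]. For linear programs, Lee and Sidford [7] replaced $n$ by the rank of the constraint matrix, up to logarithms. Smaller exponents are known for special problems, such as unit capacity flows [8] and $\ell_\infty$ regression at low accuracy [4]. Todd and Ye [14] and Mut and Terlaky [11] proved lower bounds for particular interior-point methods. To our knowledge, the exponent $1/2$ has not been lowered for general problems, even when nothing but the linear systems is counted.

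We show that with randomization $O(n^{1/2-10^{-5}})$ systems per bit suffice for minimization over the nonnegative orthant. Each system has one right hand side and is solved exactly. The result concerns the information obtained from linear systems and is not a running time bound. The matrices added to the Hessian may be dense, and between the solves the algorithm treats convex problems with exponentially many constraints.

The main new ingredient is an approximate description of the Hessian that survives changes in the set of large variables. One random sample is taken and reused many times. After each change the description is repaired up to an error of small rank, and this error is removed by predicting which of certain variables are small at the solution.

Several tools are borrowed. The outer rescaling is in the spirit of Chubanov [2]. Entropy projection on all previous cuts is used in totally corrective boosting [16]. Karmarkar, O'Carroll and Sidford [5] learn a matrix along the directions that obstruct a proximal step. Column norms are estimated as in [13], and Lemma 8 uses a volume argument of the kind found in [3].

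## 2. General description of the algorithm

We consider the problem of minimizing

$$Q(x)=c'x+\tfrac12x'Cx\quad\text{subject to}\quad x\ge0 .$$

Here $c\in\mathbb R^n$ is known and $C$ is an unknown real symmetric positive definite matrix. In a *solve* the algorithm chooses a symmetric positive definite $M$ and a vector $r$ and receives $(C+M)^{-1}r$. The Euclidean, spectral and Frobenius norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

A *pair* is a vector $\pi=(x,s)\in\mathbb R^{2n}$. Its components are called *variables* and are numbered by $\iota$. Thus each *index* $i\le n$ has two variables, $x_i$ and $s_i$. Put $\langle\pi\rangle=x's$. A pair is *consistent* if $s=c+Cx$. For consistent pairs,

$$\langle\pi-\tilde\pi\rangle=(x-\tilde x)'C(x-\tilde x)\ge0. \tag{2.1}$$

The solution $\pi^*=(x^*,s^*)$ is the consistent pair with $\pi^*\ge0$ and $\langle\pi^*\rangle=0$.

A *scaling* replaces $(x_i,s_i)$ by $(\theta_ix_i,s_i/\theta_i)$, where $\theta_i>0$. It preserves $\langle\cdot\rangle$ and the form of the problem. A solve for the scaled problem is one solve for the original problem.

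Put $T=\sqrt n$. The algorithm consists of *phases*. A phase starts with $\|\pi^*\|_1\le4T$ and finds a scaling after which $\|\pi^*\|_1\le2T$. Let $\ell(\pi)=x's^*+s'x^*$. It suffices to find $\pi>0$ with

$$x_is_i\ge1/n\quad(i=1,\dots,n),\qquad \ell(\pi)\le2, \tag{2.2}$$

because $\theta_i=\sqrt{s_i/x_i}$ then gives $\theta_ix_i^*+s_i^*/\theta_i\le T(s_ix_i^*+x_is_i^*)$.

Until the final theorem we consider one phase and assume that $n$ is large. We write $a\lesssim b$ if $a\le b(\log n)^{O(1)}$. The parameters, rounded up where integers are needed, are

$$\lambda=n^{1/4000},\quad \eta=\lambda^{-1/10},\quad H=\lambda^{1/20},\quad W=\lambda^{176},\quad J=\lambda^{13},$$

$$\tau=\lambda^{-170}T,\quad k=\lambda^{13}\tau,\quad \varrho=\lambda^{-18}\tau,\quad q=\lambda^{-14}T .$$

Thus $T=\lambda^{2000}$.

**The direction step.** Fix a positive definite $M$ and put

$$L\pi=M^{1/2}x+M^{-1/2}s,\qquad \bar L\pi=M^{1/2}x-M^{-1/2}s .$$

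Then $|L\pi|^2-|\bar L\pi|^2=4\langle\pi\rangle$. A pair is consistent if and only if $\bar L\pi=RL\pi+b$, where $b$ is a fixed vector and

$$R=2M^{1/2}(C+M)^{-1}M^{1/2}-I,\qquad \|R\|<1 .$$

One solve gives $b$, and each product with $R$ costs one solve.

A *curve* is a set $\Gamma=\Gamma_1\times\dots\times\Gamma_n$ of pairs with the following property. Each $\Gamma_i$ is a continuous plane curve along which $x_i$ does not decrease, $s_i$ does not increase, and $x_i-s_i$ takes every real value. The relation between $x$ and $-s$ is then maximal monotone. By Minty's theorem [9], each value of $\bar L\pi$ is taken by exactly one $\pi\in\Gamma$, and $L\pi$ is a nonexpansive function of $\bar L\pi$.

We keep a subspace $K\subset\mathbb R^n$ on which $R$ is known. Adding a vector to $K$ costs one solve. We also keep a vector $v$ and a fixed list of *watched vectors* $d_\nu$, with $\sum_\nu(d_\nu'y)^2\le|y|^2$ for all $y$. Initially $K=\{0\}$ and $v=0$. Let $\Pi$ be the orthogonal projection on $K$. A *step* on $\Gamma$ has three parts.

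1. Find the $\pi\in\Gamma$ with $\bar L\pi=R\Pi L\pi+b$. It exists and is unique by the contraction principle, and finding it requires no solve.
2. Put $g=(I-\Pi)L\pi$. If $g\ne0$, add $g$ to $K$ and replace $v$ by $v+g/|g|$.
3. Add to $K$ every watched vector with $|d_\nu'v|\ge1$ that has not yet been added in this way.

Between steps, $\Gamma$ may change and other vectors may be added to $K$. No direction is discarded as long as $M$ stays fixed.

**Lemma 1.**

i) Let $\hat\pi$ be the consistent pair with $L\hat\pi=\Pi L\pi$. For every consistent $\pi^\circ$,
$$g'L\pi^\circ=\tfrac12|g|^2+2\langle\hat\pi-\pi^\circ\rangle-2\langle\pi-\pi^\circ\rangle .$$

ii) In the first $j$ steps at most $j$ watched vectors are added.

iii) Suppose that at some moment $L\pi^\circ\in K+r+\sum_\nu c_\nu d_\nu$. If the next $j$ steps have $g\neq0$, then their sum satisfies
$$\sum g'L\pi^\circ/|g|\le\sqrt j\,|r|+4\sum_\nu|c_\nu| .$$

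*Proof.* i) We have $\bar L\hat\pi=\bar L\pi$. Hence
$$4\langle\hat\pi-\pi^\circ\rangle-4\langle\pi-\pi^\circ\rangle=|\Pi L\pi-L\pi^\circ|^2-|L\pi-L\pi^\circ|^2=2g'L\pi^\circ-|g|^2 .$$

ii) The vectors $g/|g|$ are orthonormal, so $|v|^2\le j$. Once $d_\nu\in K$, the number $d_\nu'v$ stays fixed. Each added vector therefore contributes at least 1 to $\sum(d_\nu'v)^2\le j$.

iii) The same observation gives $|d_\nu'v|\le2$ at all times. The increment of $v$ over the $j$ steps has length $\sqrt j$ and is orthogonal to the initial $K$. Its product with each $d_\nu$ is at most 4 in absolute value. ∎

The step can be used to predict, for a small set of indices, which of the two variables is small at the solution.

**Lemma 2.** Given a set $N$ of indices, $O(T^{3/4})$ solves suffice to *mark* one variable of each index in $N$ so that the marked components of $\pi^*$ have sum at most $2|N|^{1/2}T^{1/4}$.

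*Proof.* Put $\Phi=\sqrt T$ and $\mu=\Phi/|N|$. Let $\Gamma$ consist of the pairs $\pi\ge0$ with $x_is_i=\mu$ on $N$ and $x_is_i=0$ elsewhere. Take $M=I$ and watch the coordinate vectors.

On $\Gamma$ we have $\langle\pi-\pi^*\rangle=\Phi-\ell(\pi)$. If a step has $g=0$, then $\ell(\pi)\le\Phi$ by Lemma 1 i). Otherwise
$$\frac{g'L\pi^*}{|g|}\ge\frac{|g|}2+\frac{2(\ell(\pi)-\Phi)}{|g|}\ge2\sqrt\Phi+\frac{2(\ell(\pi)-2\Phi)}{|g|}.$$
By Lemma 1 iii), the left hand sides have sum at most $16T$. After $\lceil 8T/\sqrt\Phi\rceil$ steps, the average of the iterates with weights proportional to $1/|g|$ therefore has $\ell\le2\Phi$.

In either case we have a pair $\pi\geq 0$ with $\ell(\pi)\le2\Phi$ and $x_is_i\ge\mu$ on $N$. Mark $x_i$ if $s_i\ge\sqrt\mu$, and mark $s_i$ otherwise. The marked components of $\pi^*$ have sum at most $2\Phi/\sqrt\mu$. ∎

Marks are kept throughout the phase. To *mark a set* means to apply Lemma 2 to those of its indices that have no mark yet.

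**Cuts and centers.** Put $\alpha=2/T$. For $z\in\mathbb R^n$, the *heights* $p_\iota$ of the variables $x_i$ and $s_i$ are $\max(z_i,0)$ and $\max(-z_i,0)$, respectively. Let $w_\iota=W$ for marked variables and $w_\iota=1$ for the others. Define

$$h(z)=\sum_\iota w_\iota\psi(p_\iota),\qquad \psi(p)=(p+\alpha)\log(1+p/\alpha)-p,$$

$$D(z,\tilde z)=h(z)-h(\tilde z)-\nabla h(\tilde z)'(z-\tilde z),\qquad \rho_\iota(z)=\sqrt{p_\iota+\alpha}.$$

The function $h$ is strictly convex and continuously differentiable. Also $p-\alpha\le\psi(p)\le p\log(1+p/\alpha)$. We have

$$\sum_\iota w_\iota\bigl(\rho_\iota(z)-\rho_\iota(\tilde z)\bigr)^2\le2D(z,\tilde z). \tag{2.3}$$

Indeed, $D$ is at least the weighted sum of the divergences of $\psi$ between the heights. Since $\psi''(p)=1/(p+\alpha)$, each of these is at least $(p-\tilde p)^2/(2\max(p,\tilde p)+2\alpha)$.

Let $\xi(z),\omega(z)>0$ be defined by $\xi-\omega=z$ and $\xi_i\omega_i=1/n$. One solve gives the consistent pair with $x+s=\xi+\omega$. Write this pair as $(\xi+\varphi(z),\ \omega-\varphi(z))$. With $M=I$ we have $2\varphi(z)=R(\xi+\omega)+b-z$, so $\varphi$ is nonexpansive. The *cut* at $z$ is the inequality

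$$\chi_z(t):=\varphi(z)'(t-z)-|\varphi(z)|^2-1\ge0 .$$

For $z^*=x^*-s^*$, inequality (2.1) gives

$$\chi_z(z^*)\ge\ell(\xi(z),\omega(z))-2. \tag{2.4}$$

The *center* is the minimizer of $h$ subject to all cuts made so far. The phase continues as long as the center exists and has $h\le\bar h:=5T\log(1+2n)$. Such a center has $\|z\|_1\lesssim T$.

A good cut is obtained from the center $z^c$ as follows. Put $f(z)=(\nabla h(z)-\nabla h(z^c))/\lambda$, and consider the curve

$$\Gamma=\{(\xi(z)+f(z),\ \omega(z)-f(z)) : z\in\mathbb R^n\}. \tag{2.5}$$

Let $\pi^c$ be its point with parameter $z^c$. By the contraction principle, $\Gamma$ contains exactly one consistent pair $\pi^+$. Its parameter $z^+$ satisfies $\varphi(z^+)=f(z^+)$. Put

$$e(z)=1+|f(z)|^2+D(z,z^c)/\lambda,\qquad e=e(z^+).$$

The cut at $z^+$ will raise the minimum of $h$ by about $\lambda e$. Since $\bar h\lesssim T$, our task is to find $z^+$ with substantially fewer than $\lambda e$ solves. This is done by a *cycle* of steps on $\Gamma$.

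The cycles are grouped into *stages*, each of which raises the minimum of $h$ by $\tau$. Within a stage, the errors $\pi-\pi^+$ are concentrated on a known set $A$ and on at most $k$ other, unknown indices. They are also small on marked variables. At the start of the stage we construct one matrix $M$ that suits almost all such errors. The set $A$ may have more elements than we can afford solves.

## 3. Detailed statement of the algorithm

We state one phase. Let $G=I-(C+I)^{-1}$ in the scaling of the phase. For a matrix $Z$ and an index set $S$, let $Z_S$ consist of the columns in $S$. Let $I_S$ be the coordinate projection on $S$.

**Step 0 (sampling).** Draw independent standard Gaussian $(n,q)$-matrices $\Omega_1,\dots,\Omega_J$. Compute $\hat G_t=G\Omega_t\Omega_t'/q$, using $Jq$ solves. There are no cuts or marks, and the center is 0.

**Step 1 (start of a stage).** Let $z^0$ be the current center and $h^0$ its current value. Put
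$$A=\{i:|z_i^0|\ge1/\lambda\},\qquad u_i^0=\max(H,|z_i^0|),$$
and mark $A$. Call $i$ *special* if $u_i^0>W/\lambda$, or if its marked variable has height greater than $H$ at $z^0$.

For each nonspecial $i$ with $u_i^0>H$, multiply the unmarked variable by $(H/u_i^0)^{1/2}$ and the marked variable by the reciprocal. Let $\tilde G$ be the analogue of $G$ after this scaling. In Steps 2–5, pairs are expressed in this scaling. The quantities $z$, $f$, $h$ and the heights keep their previous meaning.

**Step 2 (the model).** Put $Y_0=\bar Y_0=0$ and
$$\Lambda=\tilde G-GI_{A^c},\qquad \bar\Lambda=(I-\tilde G)-(I-G)I_{A^c}.$$
For $t=1,\dots,J$ do the following.

a) Let $G_t$ be the symmetric matrix of least Frobenius norm such that $0\preceq G_t\preceq I$ and
$$\|Z_S'(G_t-\hat G_t)_S\|_F^2\le\varrho\quad\text{for } Z\in\{Y_{t-1},\bar Y_{t-1}\}\text{ and all } |S|\le k. \tag{3.1}$$

b) Put $Z=Y_{t-1}+G_tI_{A^c}$. Estimate the squared column norms of $\Lambda'Z$ within a factor 2, by computing $Z'\Lambda y$ for $O(\log n)$ new Gaussian vectors $y$. Let $S$ contain the $k$ indices with the largest estimates. If these estimates have sum greater than $\varrho$, project all columns of $Z$ on the orthogonal complement of the range of $Z_S$ and repeat the estimation. Otherwise put $Y_t=Z$.

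c) Obtain $\bar Y_t$ in the same way from $\bar Y_{t-1}+(I-G_t)I_{A^c}$ and $\bar\Lambda$.

Finally put $Y=Y_J/J$ and $\bar Y=\bar Y_J/J$.

**Step 3 (choice of $M$).** Define symmetric $(2n,2n)$-matrices $B_1,B_2,B,F$ by
$$B_1=\eta I,\qquad \pi'B_2\pi=\tfrac2\eta\bigl(|Yx|^2+|\bar Ys|^2\bigr),\qquad B=B_1+B_2,\qquad \pi'F\pi=\pi'B\pi-2\langle\pi\rangle .$$
While $F$ has a negative eigenvalue, do the following.

a) Take the eigenvectors of $F$ with eigenvalue below $\eta/2$. Let $P$ be the orthogonal projection on the span of their $x$-parts.

b) Mark $N=A\cup\{i:P_{ii}>\lambda^{-32}\}$.

c) Add 1 to the diagonal entry of $B_1$ for each marked variable of $N$. Add $|PI_{N^c}s|^2$ to the form of $B_2$. Update $B$ and $F$.

Let $M$ be the $x$-block of the final $B$, and let $L$ be as in Section 2. Put $L_1=LB^{-1}B_1$ and $L_2=LB^{-1}B_2$, so that $L=L_1+L_2$. Watch the columns of $\frac12LB^{-1}B_1^{1/2}$ and of $L/(\sqrt2\|L\|)$. Put $K=\{0\}$ and $v=0$.

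**Step 4 (the center).** Compute the center $z^c$ for the current cuts and marks. If it does not exist or $h(z^c)>\bar h$, go to Step 7. Otherwise, if $h(z^c)>h^0+\tau$, go to Step 1.

**Step 5 (a cycle).** Call $z$ and $\tilde z$ *close at $i$* if $|\rho_\iota(z)-\rho_\iota(\tilde z)|\le\frac14\sqrt{u_i^0}$ for both variables of $i$. Call $i$ *regular* if it is not special and $z^c$ and $z^0$ are close at $i$.

Add to $K$ the columns of $L_1$ and $L_2$ that belong to irregular indices, unless they have been added before. Also add $L_1\pi^c$ and $L_2\pi^c$.

Perform steps on the curve (2.5). Denote the iterates by $\pi_j$, their parameters by $z_j$, and the new directions by $g_j$. After step $j$ add $L_2\pi_j$ to $K$, and call the resulting subspace $K_j$.

Stop at the first $j$ with $|g_j|\le n^{-10}$, unless $j>\lambda^{0.951}\sqrt{e(z_j)}$. In that case call the cycle *slow* and continue until $|g_j|\le n^{-40}$.

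**Step 6 (the cut).** Add the cut at the last $z_j$ and go to Step 4.

**Step 7 (end of the phase).** Find a convex combination of the functions $\chi_z$ of the cuts that is negative on $\{h\le\bar h\}$. Return the same combination of the pairs $(\xi(z),\omega(z))$.

*Remark.* The combination in Step 7 exists by the minimax theorem, since $\{h\le\bar h\}$ is compact and convex. New cuts and marks cannot lower the minimum of $h$. Hence there are $\lesssim T/\tau=\lambda^{170}$ stages. In each stage $|A|\lesssim\lambda T$. If (3.1) has no solution, the algorithm reports failure.

## 4. Termination properties

The first two lemmas describe what Steps 2 and 3 achieve. Only the first involves probability.

**Lemma 3.** With probability at least $1-n^{-2}$, the following statements hold in every stage.

i) Step 2 succeeds and uses $\lesssim\lambda^{228}$ solves. With $\bar G=J^{-1}\sum_tG_t$, the matrices $Y-\bar G$ and $\bar Y-(I-\bar G)$ have rank $\lesssim\lambda^{71}T$.

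ii) Let $S$ be disjoint from $A$, with $|S|\le k$. There are $O(J\varrho)$ homogeneous linear conditions such that every $x$ supported in $A\cup S$ and satisfying them has
$$|Yx|^2\le4|\tilde Gx|^2+10|x|^2/J .$$
The same holds for $\bar Y$ and $I-\tilde G$.

*Proof.* By the Gaussian tail bound for sums of squares, we can make each round of estimates correct with conditional probability at least $1-n^{-4}$. We first bound the number of rounds while the estimates are correct.

All matrices $Z$ and $Y_t$ have norm at most $J$ and have zero columns on $A$. The scaling of the stage changes only the rows and columns of $C$ in $A$. Hence $\Lambda$ has rank at most $3|A|$ and norm at most 2, so $\|\Lambda\|_F^2\lesssim\lambda T$.

In one execution of Step 2b), the removed subspaces are mutually orthogonal. The projection $\Pi$ on such a subspace satisfies
$$\|\Lambda'\Pi\|_F^2\ge\|\Lambda'Z_S\|_F^2/J^2\ge\varrho/(2J^2).$$
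There are therefore $\lesssim\lambda TJ^2/\varrho\lesssim\lambda^{215}$ rounds per execution and $\lesssim\lambda^{228}$ per stage. The phase has fewer than $n$ rounds, so all estimates are correct with probability at least $1-n^{-3}$. Each round changes $Z$ by rank at most $k$. Since $\lambda^{228}k\lesssim\lambda^{71}T$, the rank bounds follow.

Next we show that $G$ itself satisfies (3.1) with high probability. The sets chosen by the algorithm depend on all the samples, so we need a union bound.

Fix $\Omega_1,\dots,\Omega_{t-1}$. Then $Y_{t-1}$ and $\bar Y_{t-1}$ are determined by $A$ and by the list of sets removed in this stage. Together with the set $S$ and the choice of $Z$ in (3.1), there are at most $\exp(\kappa/2)$ possibilities, for some $\kappa$ with $T\le\kappa\lesssim\lambda^{71}T$.

Fix one possibility. Let the $d\le2k$ columns of $U$ be an orthonormal basis of a space containing the columns of $GZ_S$ and the coordinate vectors of $S$. Put $X=U'\Omega_t/\sqrt q$. Then
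$$\|Z_S'(\hat G_t-G)_S\|_F\le J\|XX'-I\|_F\le J\,(1+\|X\|)\,\beta(X),$$
where $\beta(X)^2=\sum_{i\le d}(\sigma_i(X)-1)^2$ and the $\sigma_i$ are the singular values.

Both $\beta(X)$ and $\|X\|$ are 1-Lipschitz in the Frobenius norm. Moreover,
$$\mathbb E\beta^2\le\mathbb E\|XX'-I\|_F^2=d(d+1)/q,\qquad \mathbb E\|X\|\le1+\sqrt{d/q}\le2 .$$
A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $\exp(-a^2/2)$. For this and the bound on $\mathbb E\|X\|$, see [15]. Since $\kappa\le k^2$, with probability at least $1-2\exp(-\kappa)$ we obtain
$$\|Z_S'(\hat G_t-G)_S\|_F^2\lesssim J^2\,\frac{k^2}q\Bigl(1+\frac\kappa q\Bigr)\lesssim\lambda^{-19}\tau .$$
This is below $\varrho$. The union bound proves i), and gives
$$\|(Y_{t-1})_S'(G_t-G)_S\|_F^2\le4\varrho,\qquad \|\Lambda'(Y_{t-1})_S\|_F^2\le2\varrho$$
for all $t$ and all $|S|\le k$. The second inequality comes from the stopping rule of Step 2b).

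For ii), require $x_S$ to be orthogonal to all right singular vectors of these $2J$ matrices whose singular value exceeds 1. These are $O(J\varrho)$ conditions. Put $y_t=Y_tx$. Since $GI_{A^c}=\tilde G-\Lambda$,
$$y_{t-1}'G_tI_{A^c}x=y_{t-1}'(G_t-G)I_Sx+y_{t-1}'\tilde Gx-(\Lambda'y_{t-1})'x\le2|x|^2+|y_{t-1}|\,|\tilde Gx| .$$
The vector $y_t$ is a projection of $y_{t-1}+G_tI_{A^c}x$. Therefore
$$|y_t|^2\le|y_{t-1}|^2+5|x|^2+2|y_{t-1}|\,|\tilde Gx| .$$
For $a=\max_t|y_t|$ this gives $a^2\le5J|x|^2+2Ja|\tilde Gx|$. Hence $a^2\le10J|x|^2+4J^2|\tilde Gx|^2$. The proof for $\bar Y$ is the same. ∎

From now on we assume the conclusions of Lemma 3.

**Lemma 4.**

i) Step 3 has $O(\eta^{-3})$ rounds, and each set $N$ has $\lesssim\lambda^{103}T$ elements.

ii) The norms $\|B\|$, $\|M\|$, $\|M^{-1}\|$ and $\|L\|^2$ are $O(\eta^{-3})$. Also $\|LB^{-1}B_1^{1/2}\|^2\le2$, so the watched vectors are admissible.

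iii) Let $S$ be as in Lemma 3. On a subspace of $\mathbb R^{2n}$ of codimension $O(\tau/\lambda^5)$, every $\delta=(x,s)$ satisfies
$$|L_2\delta|^2=O\Bigl(\eta^{-1}\bigl(|\tilde Gx|^2+|(I-\tilde G)s|^2\bigr)+\eta^{-3}|\delta_{\rm out}|^2+(\eta J)^{-1}|\delta|^2\Bigr).$$
Here $\delta_{\rm out}$ consists of the variables whose index is outside $A\cup S$.

*Proof.* i) On a subspace of codimension $\lesssim\lambda^{71}T$ we have $Yx=\bar Gx$ and $\bar Ys=(I-\bar G)s$. On this subspace
$$2x's=2(Yx)'s+2x'\bar Ys\le\tfrac2\eta\bigl(|Yx|^2+|\bar Ys|^2\bigr)+\tfrac\eta2|\pi|^2 .$$
Thus the initial $F$ has $\lesssim\lambda^{71}T$ eigenvalues below $\eta/2$. This remains true because $F$ only increases. It bounds the trace of $P$, and hence $|N|$.

Consider one round. Let $a(\pi)^2$ be the form added to $F$, so that $a$ is a seminorm with $a(\pi)\le|\pi|$. Let $\pi_0=(x,s)$ lie in the span of the chosen eigenvectors. Since $B\succeq\eta I$, we have $x's\ge\eta|\pi_0|^2/4$. On the other hand, $Px=x$ and each index in $N$ has a marked variable. Hence
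$$x's=x'I_Ns+x'PI_{N^c}s\le\sqrt2\,a(\pi_0)|\pi_0| .$$
It follows that $a(\pi_0)\ge\eta|\pi_0|/6$.

Write a unit vector as $\pi=\pi_0+\pi_1$, with $\pi_1$ orthogonal to the chosen eigenvectors. If $|\pi_1|\ge\eta/20$, then $\pi'F\pi$ already exceeds the least eigenvalue of $F$ by at least $\eta^3/800$. Otherwise $a(\pi)\ge a(\pi_0)-|\pi_1|\ge\eta/10$. So each round raises the least eigenvalue by at least $\eta^3/800$. Initially that eigenvalue is at least $-1$.

ii) The bound on $B$ follows from i). The matrix $B$ is block diagonal, and $F\succeq0$ says that its $s$-block dominates $M^{-1}$. Hence $L'L\preceq2B$. The assertions follow, since $B_1\preceq B$. In the same way $|L_2\delta|^2\le2\delta'B_2\delta$.

iii) First let $\delta_{\rm out}=0$. Lemma 3 ii) bounds the initial form of $B_2$, under $O(J\varrho)=O(\tau/\lambda^5)$ conditions. The forms added in Step 3c) do not involve $A$. Their sum has trace $O(\eta^{-3}\lambda^{-32}k)$ on $S$. It therefore has $O(\tau/\lambda^5)$ eigenvalues above $1/J$, and we exclude the corresponding eigenvectors.

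For general $\delta$, apply this to $\delta-\delta_{\rm out}$ and use $\|B_2\|=O(\eta^{-3})$. ∎

We turn to a single cycle. For $\pi,\tilde\pi\in\Gamma$ with parameters $z,\tilde z$, put
$$\Delta_i^2=(f_i(z)-f_i(\tilde z))^2+\lambda^{-1}\sum_{\iota\text{ of }i}w_\iota(\rho_\iota(z)-\rho_\iota(\tilde z))^2,\qquad \Delta(\pi,\tilde\pi)^2=\sum_i\Delta_i^2 .$$
Then $\Delta$ is a metric. Since $\xi_i$ increases and $\omega_i$ decreases with $z_i$, inequality (2.3) gives

$$-\langle\pi-\tilde\pi\rangle\ge|f(z)-f(\tilde z)|^2+(f(z)-f(\tilde z))'(z-\tilde z)\ge\Delta(\pi,\tilde\pi)^2,\qquad \Delta(\pi^+,\pi^c)^2\le2e. \tag{4.1}$$

We say that a vector has *size* $(a_1,a_2)$ if it lies in $K+r+\sum c_\nu d_\nu$ with $|r|^2\lesssim a_1$ and $(\sum|c_\nu|)^2\lesssim a_2$.

**Lemma 5.** Let $\pi,\tilde\pi\in\Gamma$ be within $\Delta$-distance $\sqrt E$ of $\pi^c$. Put $\delta=\pi-\tilde\pi$, $\Delta=\Delta(\pi,\tilde\pi)$ and $u_i=\max(u_i^0,|z_i|,|\tilde z_i|)$.

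i) A marked variable of index $i$ has $|\delta_\iota|=O(\Delta_i\sqrt{u_i})$, and an unmarked one has $|\delta_\iota|=O(\Delta_i\sqrt{\lambda u_i})$. If $i\notin A$ and $|z_i|,|\tilde z_i|\le9/\lambda$, then $|\delta_\iota|=O(\Delta_i)$.

ii) The regular indices fall into two classes. On the first, i) holds with $H$ in place of $u_i$. On the second, $\sum u_i=O(\lambda E)$.

iii) The vector $L_1\delta$ has size $(\eta\lambda H\Delta^2,\ \eta\lambda^2E\Delta^2)$. The vector $L\delta$ has size $(\eta^{-3}\lambda H\Delta^2,\ \eta^{-3}\lambda^2E\Delta^2)$.

*Proof.* i) Both $\xi_i$ and $\omega_i$ exceed the corresponding height by $\frac12(\sqrt{z_i^2+\alpha^2}-|z_i|)$. The slope of this function is at most $\alpha/(2(|z_i|+\alpha))$ in absolute value, which is less than the slope of $f_i$. Before the scaling of the stage we therefore have

$$|\delta_\iota|\le|p_\iota-\tilde p_\iota|+2|f_i(z)-f_i(\tilde z)|,\qquad |p_\iota-\tilde p_\iota|\le2\Delta_i\sqrt{\lambda(\max(p_\iota,\tilde p_\iota)+\alpha)/w_\iota}. \tag{4.2}$$

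The scaling multiplies an unmarked variable by at most 1. It multiplies a marked variable by at most $\min(u_i^0,W/\lambda)^{1/2}$. It does not affect indices outside $A$. This proves i).

ii) Put a regular index in the first class if both $z$ and $\tilde z$ are close to $z^c$ there. Then $u_i\le3u_i^0$, which settles the case $u_i^0=H$.

If $u_i^0>H$, the unmarked variable is scaled by $(H/u_i^0)^{1/2}$, which gives its bound. It also has $\rho_\iota\ge\frac12\sqrt{u_i^0}$ at both points. Consequently the marked variable has height zero at both points, and
$$|f_i(z)-f_i(\tilde z)|=O\bigl(\Delta_i/\sqrt{\lambda u_i^0}\bigr).$$
Now (4.2) gives the bound for the marked variable.

For an index of the second class, let $a_i$ be the largest deviation of one of its $\rho_\iota$, at $z$ or $\tilde z$, from the value at $z^c$. Then $a_i>\frac14\sqrt{u_i^0}$, and regularity gives $u_i=O(a_i^2)$. Finally $\sum a_i^2\le2\lambda E$.

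iii) Write $L_1\delta=(LB^{-1}B_1^{1/2})B_1^{1/2}\delta$. The diagonal entries of $B_1$ are $\eta$ for unmarked variables and $O(\eta^{-3})=O(\eta\lambda)$ for marked ones. So the entries of $B_1^{1/2}\delta$ are $O(\Delta_i\sqrt{\eta\lambda H})$ on the first class and $O(\Delta_i\sqrt{\eta\lambda u_i})$ on the second.

The irregular indices contribute a vector in $K$. The first class contributes $r$. The second contributes a combination of watched vectors, whose coefficients are bounded by ii) and the Cauchy–Schwarz inequality. For $L\delta$, use the other family of watched vectors and $\|L\|^2=O(\eta^{-3})$. ∎

Put $m_j=g_j'L\pi^+$. Lemma 1 i) and (4.1) give

$$m_j\ge\tfrac12|g_j|^2+2\langle\hat\pi_j-\pi^+\rangle+2\Delta(\pi_j,\pi^+)^2, \tag{4.3}$$

and all three terms are nonnegative. Call step $j$ *bad* if $|g_j|>n^{-10}$ and
$$\operatorname{dist}\bigl(L_2(\pi_j-\pi^+),K_j\bigr)^2>\lambda^{1/2}m_j .$$

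**Lemma 6.** In every cycle the following hold.

i) We have $e\lesssim WT$ and $m_j\lesssim\lambda^3e^2$. If $|g_j|\le n^{-10}$, then $|\pi_j-\pi^+|$, $|z_j-z^+|$ and $|f(z_j)-f(z^+)|$ are at most $n|g_j|^{1/2}$.

ii) The cycle has $\lesssim\lambda^2\sqrt e$ steps.

iii) A cycle that is not slow has $O(\lambda^{0.951}\sqrt e)$ steps. A slow cycle contains a bad step.

iv) Unless the phase ends, the new cut raises the minimum of $h$ by at least $\lambda e/2$.

*Proof.* Write $f^+=f(z^+)$. For every $t$,

$$D(t,z^c)=D(t,z^+)+D(z^+,z^c)+\lambda(f^+)'(t-z^+). \tag{4.4}$$

i) By (2.4), $(f^+)'(z^*-z^+)\ge|f^+|^2-1$. Hence $\lambda(e-2)\le D(z^*,z^c)\lesssim WT$.

Since $L\pi^c\in K$, Lemma 5 applied to $\pi^+-\pi^c$ gives $\operatorname{dist}(L\pi^+,K)^2\lesssim\lambda^3e^2$ from the start of the cycle. Thus $m_j\lesssim\lambda^{3/2}e|g_j|$. Together with (4.3) this gives $m_j\lesssim\lambda^3e^2$.

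If $|g_j|\le n^{-10}$, then $m_j\le1$, and all heights at $z_j$ and $z^+$ are $\lesssim T+\lambda e\lesssim\lambda WT$. By Lemma 5 i) and (4.2), the three squared distances are $\lesssim\lambda^2WTm_j\lesssim\lambda^4W^2n|g_j|$. They are therefore at most $n^2|g_j|$.

ii) Suppose that after step $j$ the vector $L\pi^+$ has size $(a_1m_j,a_2m_j)$. By (4.3), every later step $l$ with $g_l\ne0$ has $g_l'L\pi^+/|g_l|\ge\sqrt{m_l/2}$. By Lemma 1 iii), within $\lesssim1+a_1+\sqrt{a_2}$ further steps either the cycle ends or some step has $m_l\le m_j/2$.

Choose $\delta=\pi^+-\pi_j$ if $m_j\le e$, and $\delta=\pi^+-\pi^c$ otherwise. In both cases Lemma 5 applies with $E=O(e)$ and $\Delta^2=O(m_j)$. Also $L\pi^+-L\delta\in K_j$. So $m_j$ is halved within
$$\lesssim\eta^{-3}\lambda H+\eta^{-3/2}\lambda\sqrt e\ \lesssim\ \lambda^2\sqrt e$$
steps. By i) and (4.3), $O(\log n)$ halvings end the cycle.

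iii) By i), $e(z_j)=e+o(1)$ at the first step with $|g_j|\le n^{-10}$. This gives the first assertion.

The space $K_j$ contains $L_1\pi_j$, $L_2\pi_j$ and $L_1\pi^c$. With $\delta$ as in ii), we therefore have
$$L\pi^+\in K_j+L_1\delta+L_2(\pi^+-\pi_j).$$
If $|g_j|>n^{-10}$ and step $j$ is not bad, we may take $a_1=\eta\lambda H+\lambda^{1/2}$ and $a_2=\eta\lambda^2e$. A cycle without bad steps thus reaches $|g_j|\le n^{-10}$ within $\lesssim\lambda^{0.95}\sqrt e$ steps and is not slow.

iv) Let $t$ be the next center. It satisfies the cut at a point within $n^{-4}$ of $z^+$. The map $\varphi$ is nonexpansive, and $t$, $z^+$ and $f^+$ have length at most $n$. Hence $(f^+)'(t-z^+)\ge|f^+|^2+\frac12$.

Since $t$ also satisfies the earlier cuts, the optimality of $z^c$ gives $h(t)-h(z^c)\ge D(t,z^c)$. Now use (4.4). ∎

It follows that within a stage

$$\sum e\le2\tau/\lambda, \tag{4.5}$$

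where the sum extends over all cycles except the last. The next lemma is the reason for keeping all cuts.

**Lemma 7.** Consider a stage with at least one cycle. Let $a_i$ be the largest value of $|\rho_\iota(z^c)-\rho_\iota(z^0)|$ over its cycles and both variables of $i$. Let $\bar u_i$ be the largest value of $\max(u_i^0,|z_i^c|)$ over its cycles.

i) $\sum_ia_i^2\lesssim\tau$.

ii) For $u\ge H$, the number of indices that are irregular in some cycle and have $\bar u_i\ge u$ is $\lesssim\tau/u+\lambda T/W$.

*Proof.* i) List $z^0$ and the centers of the cycles as $z^0,z^1,\dots,z^l$, where $l\le n$. Their values at the times of computation satisfy $h^0\le h^1\le\dots\le h^l\le h^0+\tau$.

A later center satisfies all earlier cuts, and new marks only increase $h$. Optimality and (2.3) therefore give
$$|\rho(z^t)-\rho(z^{t'})|^2\le2(h^t-h^{t'})\qquad(t'<t).$$
So the squared increments of $\rho$ over the dyadic intervals of any one length have sum at most $2\tau$. Every interval $[0,t]$ is a union of $O(\log n)$ dyadic intervals of distinct lengths. The Cauchy–Schwarz inequality gives $\sum a_i^2=O(\tau\log^2n)$. This is the Rademacher–Menshov argument.

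ii) There are $\lesssim\lambda T/W$ indices with $u_i^0>W/\lambda$. Since $h(z^1)\le\bar h$, there are $\lesssim T/W$ marked variables of height at least 1 at $z^1$. Every other index that is ever irregular has $a_i\ge\frac14\sqrt{u_i^0}$, and hence $\bar u_i=O(a_i^2)$. Now apply i). ∎

**Lemma 8.** A stage has $\lesssim\tau/\lambda^5$ slow cycles with $e\le\lambda^4$.

*Proof.* Choose one bad step $j$ in each such cycle and put $\delta=\pi_j-\pi^+$. By Lemma 6 i), Lemma 5 applies to $\delta$ with $E\lesssim\lambda^{11}$ and $\Delta^2\le m_j$.

Let $S$ consist of the indices outside $A$ at which a chosen $z_j$, or the corresponding $z^+$, exceeds $9/\lambda$ in absolute value. At such an index some $\rho_\iota$ differs from its value at $z^0$ by at least $\lambda^{-1/2}$. At least half of this difference occurs either between $z^0$ and the center or within the cycle. There are $O(\tau/\lambda)$ cycles, so Lemma 7 i) gives
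$$|S|\lesssim\lambda\tau+(\tau/\lambda)\lambda^2E\lesssim\lambda^{12}\tau .$$
Thus $|S|\le k$.

Call an index *exceptional* if it is irregular in some cycle and has $\bar u_i\ge\lambda^5$. By Lemma 7 ii) there are $\lesssim\tau/\lambda^5$ exceptional indices. For an arbitrary $\delta=(x,s)$, let $\delta_{\rm ord}$ be its part on the other indices. Define a Euclidean norm on $\mathbb R^{2n}$ by
$$\mathcal N(\delta)^2=\eta^{-1}\bigl(|\tilde Gx|^2+|(I-\tilde G)s|^2\bigr)+\eta^{-3}|\delta_{\rm out}|^2+(\eta J)^{-1}|\delta_{\rm ord}|^2+n^{-3}|\delta|^2 .$$
With this norm on its domain, $L_2$ has all singular values at most $n^2$. Apply Lemma 4 iii) to vectors that vanish on the exceptional indices. It shows that at most $r\lesssim\tau/\lambda^5$ singular values exceed an absolute constant $c_0\ge1$.

We claim that each chosen $\delta$ satisfies

$$\mathcal N(\delta)^2\lesssim\eta^{-4}m_j=\lambda^{0.4}m_j. \tag{4.6}$$

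A difference $(x,s)$ of consistent pairs has $x=(I-\tilde G)y$ and $s=\tilde Gy$, where $y=x+s$. Hence $|\tilde Gx|^2+|(I-\tilde G)s|^2\le x's$. Apply this to $\hat\pi_j-\pi^+$. The remaining part of $\delta$ is
$$\pi_j-\hat\pi_j=\tfrac12(M^{-1/2}g_j,\ M^{1/2}g_j),$$
which has squared length $O(\eta^{-3}|g_j|^2)$. By (4.3), the first term of $\mathcal N(\delta)^2$ is $O(\eta^{-4}m_j)$.

Lemma 5 i) gives $|\delta_{\rm out}|^2=O(m_j)$ and $|\delta|^2\lesssim\lambda Tm_j$. A nonexceptional index is either regular in this cycle or has $u_i=O(\lambda^5+\lambda E)$. By Lemma 5 i) and ii), therefore, $|\delta_{\rm ord}|^2\lesssim\lambda^{13}m_j$. This proves (4.6).

In each $\delta$, replace $\pi^+$ by the last iterate of its cycle. Denote the resulting vectors, in order, by $\delta^1,\dots,\delta^l$. The cycles are slow, so each replacement has length at most $n^{-19}$. On the other hand, $m_j\ge n^{-20}/2$ at a bad step. Thus (4.6) and the inequality defining a bad step remain valid up to constant factors.

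The vector $L_2\delta^t$ belongs to $K$ from the end of its cycle onward. Since $\lambda^{1/2}$ exceeds $\lambda^{0.4}$ by a power of $n$, we obtain
$$\operatorname{dist}\bigl(L_2\delta^t,\ \operatorname{span}(L_2\delta^1,\dots,L_2\delta^{t-1})\bigr)>2c_0\,\mathcal N(\delta^t).$$
The volume spanned by $L_2\delta^1,\dots,L_2\delta^l$ is therefore at least $(2c_0)^l\prod_t\mathcal N(\delta^t)$. By the bounds on the singular values, it is at most $n^{2r}c_0^l\prod_t\mathcal N(\delta^t)$. Hence $l\le2r\log_2n$. ∎

**Theorem.** Let $C$ be positive definite, and let $c$, a bound $\beta\ge\|x^*\|_1+\|s^*\|_1$ and $\varepsilon\in(0,\frac12]$ be given. There is a randomized algorithm that uses $C$ only through
$$O\bigl(n^{1/2-10^{-5}}\log(1/\varepsilon)\bigr)$$
exact solves with general positive definite matrices $M$. With probability at least $1-1/n$ it returns an $x$ with
$$(x-x^*)'C(x-x^*)\le\varepsilon^2\beta^2 .$$
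The implied constant is absolute. The computation between the solves is not counted.

*Proof.* We first show that a phase is correct. Lemma 2 is applied $\lesssim\lambda^{171}$ times, to sets with $\lesssim\lambda^{103}T$ elements. The marked components of $\pi^*$ therefore have sum $\lesssim\lambda^{223}T^{3/4}$, which is less than $T/W$. Consequently
$$h(z^*)\le(4T+T)\log(1+4T/\alpha)=\bar h .$$
The combination of cuts in Step 7 is thus negative at $z^*$. By (2.4), the returned pair has $\ell<2$. Its products $x_is_i$ are at least $1/n$ by the Cauchy–Schwarz inequality. This is (2.2).

Next we count the solves in a stage. By Lemma 1 ii), a step costs $O(1)$ solves on average.

- Steps 1–3 use $\lesssim\lambda^{228}+\lambda T^{3/4}\lesssim\tau/\lambda$ solves.
- The irregular indices use $\lesssim\tau/H$ solves, by Lemma 7.
- The last cycle uses $\lesssim\lambda^2\sqrt{WT}\le\tau/\lambda$ solves, by Lemma 6.
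- The other cycles that are not slow use $O(\lambda^{-0.049}\tau)$ solves, by Lemma 6 and (4.5).
- The other slow cycles with $e>\lambda^4$ use $\lesssim\sum\lambda^2\sqrt e\le\sum e\le2\tau/\lambda$ solves.
- The slow cycles with $e\le\lambda^4$ use $\lesssim\lambda^4\cdot\tau/\lambda^5$ solves, by Lemmas 6 and 8.

There are $\lesssim T/\tau$ stages, and Step 0 uses $O(T/\lambda)$ solves. A phase therefore uses $\lesssim\lambda^{-0.049}T$ solves. Since $0.049/4000>10^{-5}$, this is $O(n^{1/2-10^{-5}})$. We abort a phase that exceeds this bound. By Lemma 3, a phase fails with probability at most $n^{-2}$.

Perform $l=\lceil\log_2(1/\varepsilon)\rceil$ phases with independent samples. Before each phase, multiply all variables and $c$ by a common factor so that the current bound on $\|\pi^*\|_1$ becomes $4T$. Undo these common factors at the end. We then have a scaling in which $\|\pi^*\|_1\le\varepsilon\beta$.

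One more solve gives the consistent pair $\pi$ with $x+s=0$ in this scaling. It satisfies
$$\langle\pi-\pi^*\rangle\le\tfrac14|x^*+s^*|^2\le\varepsilon^2\beta^2 .$$
The left hand side does not depend on the scaling, so (2.1) gives the stated error bound.

If $l\le n$, the probability of failure is at most $1/n$. If $l>n$, or if $n$ is below the absolute threshold needed above, we instead determine $C$ with $n$ solves. ∎

**Corollary.** Let $C$ be positive semidefinite, with $\|C\|\le1$ and $|c|\le1$. Suppose that $Q$ has a minimizer of length at most 1 on $x\ge0$, and let $0<\varepsilon\le\frac12$. Then $O(n^{1/2-10^{-5}}\log(n/\varepsilon))$ solves of the same kind give, with probability at least $1-1/n$, a feasible point whose value is within $\varepsilon$ of the minimum.

*Proof.* A solve for $C+\varepsilon I$ is a solve for $C$. The minimizer $x_\varepsilon$ of the modified problem has $|x_\varepsilon|\le1$ and $Q(x_\varepsilon)\le\min Q+\varepsilon/2$. We may take $\beta=4\sqrt n$.

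Apply the theorem with accuracy $\varepsilon^{3/2}/(8\beta)$. It gives $|x-x_\varepsilon|\le\varepsilon/8$. Replacing the negative components of $x$ by zero preserves this bound. Since $|\nabla Q(x_\varepsilon)|\le2$ and $\|C\|\le1$, the resulting point has the required value. ∎

*Remark.* The corollary covers the minimization of $|Ax-b|^2$ over $x\ge0$ for a normalized system $Ax=b$, and thus the approximate solution of linear inequalities. We have not tried to optimize the exponent. We do not know whether an exponent below $1/2$ can be reached with diagonal matrices $M$, or with polynomial work between the solves.
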